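\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{cond}{Condition}
\newtheorem{asum}{Assumption}
\newtheorem{rema}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathcal E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\Hs}{\mathcal H}
\newcommand{\tmad}{\tau_{\mathrm{mad}}}
\newcommand{\tmin}{t_{\min}}
\newcommand{\hlow}{\underline h}
\newcommand{\hper}{h_{\mathrm{per}}}
\newcommand{\hav}{h_{\mathrm{av}}}

\title{Dynamic self-triggered control with optimal long-run sampling rate for nonlinear systems with small delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

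\begin{document}
\maketitle

\begin{abstract}
Self-triggered control (STC) aims to operate a networked control system with few transmissions. For disturbance-free nonlinear systems whose delays do not exceed the sampling intervals, the dynamic STC mechanism of \citet{HA22} ensures asymptotic stability, but the sampling interval that it guarantees is that of the underlying periodic design. We present a mechanism with the same region of attraction and minimum sampling interval under the same hybrid Lyapunov condition. If the closed loop is differentiable at the origin and the Lyapunov function has quadratic bounds, then this mechanism is optimal in the long run. It achieves any prescribed feasible exponential decay rate, and its worst-case average sampling interval converges to the largest value that any STC strategy with the same decay rate and minimum interval can guarantee. It uses neither a plant model nor the actual delays. We also give a variant with only two dynamic variables. An example from the literature shows how large the asymptotic gain can be.
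\end{abstract}

\noindent\textit{Keywords:} Event-triggered and self-triggered control, Control under communication constraints

\section{Introduction}
Communication is a scarce resource in networked control systems (NCS). Self-triggered control (STC) saves it by fixing, whenever a sample is taken, the time of the next one (cf.\ \citealp{HJT12}). An STC mechanism should thus come with two guarantees, one on stability and one on the number of samples that it needs.

For nonlinear systems, the first guarantee is much better understood than the second. \citet{AT10} and \citet{DM21} predict the sampling times of event-triggered controllers. \citet{DDD13} and \citet{TD18} use Lipschitz estimates and allow for delays. Dynamic STC combines hybrid Lyapunov functions with a memory of past samples \citep{HA21a}, and it has been extended to disturbances \citep{HA21b} and output feedback \citep{HA23}. The starting point of our work is \citet[Theorem~1]{HA22}, which establishes asymptotic stability under delays. That theorem bounds the sampling intervals from below by a time $\tmin$ for which its assumptions already certify periodic sampling. Longer intervals are observed in simulations, but they cannot exceed a limit set by precomputed Lyapunov estimates.

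Average sampling intervals have been studied separately. \citet{HPNH21} give sufficient stability conditions in terms of an average transmission interval. The closest optimality result that we know is due to \citet{GMM21}. For a known linear plant without delays, they solve a mean-payoff game to approximately maximize the average interval among strategies that sample no later than a reference event-triggered rule. \citet{PED20} use related games to enforce a threshold on the average interval for nonlinear models. \citet{HRFS26} learn long intervals under a Lyapunov-based safeguard and evaluate the gain empirically.

In this paper, we determine the best average sampling interval that can be guaranteed in the setup of \citet{HA22}, and we construct a dynamic STC mechanism that attains it. Stability holds under the assumptions of that paper, and one of its parameter sets suffices. For optimality, we also assume differentiability at the origin, quadratic Lyapunov bounds, and feasibility of the prescribed decay rate. The comparison class contains all STC strategies with this decay rate and the same minimum interval, including those that know the plant and all past delays. Hence the conservatism of the Lyapunov estimates has no effect on the long-run sampling rate. The result is asymptotic, and it assumes exact measurements and no disturbances.

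Several ingredients are borrowed. Comparing a Lyapunov function with a decaying envelope is done in \citet{WL08} and \citet{OC24}. Spending an accumulated surplus on exploration is the idea of conservative bandits \citep{WSLS16}. Discarding candidates that fail is the principle of universal and unfalsified adaptive control \citep{M85,ST97}, and our way of recording failures resembles minimax real-time search \citep{K01}. Our contribution is a mechanism built from these ideas, together with matching upper and lower bounds on the achievable sampling rate.

Section~\ref{s:setup} describes the setup, and Section~\ref{s:lyap} provides Lyapunov bounds for intervals of arbitrary length. Section~\ref{s:main} contains the mechanisms and the main results. An example follows in Section~\ref{s:ex}, and Section~\ref{s:conc} concludes. Proofs are collected in the appendix.

\subsection*{Notation and definitions}
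We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, and $\mathbb N_0=\mathbb N\cup\{0\}$. The classes $\mathcal K_\infty$, $\mathcal{KL}$ and $\mathcal{KLL}$ are as in \citet{HA22}. Solutions are absolutely continuous and need not be unique. We use the conventions $\inf\emptyset=\infty$ and $z/\norm z=0$ for $z=0$.

\section{Setup}\label{s:setup}
We consider a plant $\dot x=f_p(x,\hat u)$ with $x\in\mathbb R^n$ and a state feedback $g_c$, both continuous. If $\hat x$ is the most recent sample that has reached the actuator, then
\begin{equation}\label{e:plant}
\dot x=F(x,\hat x):=f_p(x,g_c(\hat x)).
\end{equation}
Samples $x_k=x(t_k)$ are taken at $0=t_0<t_1<\dots$, and $h_k:=t_{k+1}-t_k$. Sample $k$ arrives at $t_k+\tau_k$. The delays $\tau_k$ form an arbitrary sequence in a nonempty set $\D\subseteq[0,\tmad]$. The bound $\tmad>0$ is known, whereas $\D$ and the delays are not. We prescribe a minimum interval $\hlow\ge\tmad$ and require $h_k\ge\hlow$, which is the small delay case.

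Let $x_{-1}$ be the initially held value, and put $e:=\hat x-x$. The auxiliary variables $\ell$ and $s$ of \citet{HTWN10} satisfy
\[
(\hat x,\ell,s)=\begin{cases}
(x_{k-1},\,1,\,x_k-x_{k-1})&\text{from $t_k$ to $t_k+\tau_k$},\\
(x_k,\,0,\,x(t_k+\tau_k)-x_k)&\text{from $t_k+\tau_k$ to $t_{k+1}$}.
\end{cases}
\]
Thus sampling maps $(e,s)$ to $(e,-e)$, and an arrival maps $(e,s)$ to $(s+e,-s-e)$. At event times, estimates refer to the values before and after each event. We write $f(x,e):=F(x,x+e)$, $z:=(x,\hat x)$ and $z_k:=(x_k,x_{k-1})$.

A \emph{strategy} is any rule that selects $h_k\in[\hlow,\infty)$ from $z_0$, the trajectory up to $t_k$, and $\tau_0,\dots,\tau_{k-1}$. It may be designed with knowledge of $F$ and $\D$. In particular, all static and dynamic STC mechanisms that respect $\hlow$ are strategies.

\begin{defi}\label{d:stab}
A strategy renders the origin \emph{asymptotically stable on} $\Z\subseteq\mathbb R^{2n}$ if there is $\beta\in\mathcal{KL}$ such that all maximal solutions with $z_0\in\Z$ exist for all $t\geq0$ and satisfy\footnote{At most $2+2t/\hlow$ events occur up to time $t$, so this yields a $\mathcal{KLL}$ bound in hybrid time. The definition in \citet{HA22} also includes stored Lyapunov values. Our mechanisms store counters and other bookkeeping data instead, which are not meant to converge.} $\norm{(x,e,s)(t)}\le\beta(\norm{z_0},t)$. It has \emph{decay rate} $\rho>0$ if there is $C>0$ such that all maximal solutions with $z_0$ in some neighborhood of the origin exist for all $t\ge0$ and satisfy
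\begin{equation}\label{e:rate}
\norm{z(t)}^2\le Ce^{-\rho t}\norm{z_0}^2 .
\end{equation}
Its \emph{guaranteed average sampling interval} is
\[
\hav:=\limsup_{k\to\infty}\ \lim_{r\to0}\ \inf_{\norm{z_0}\le r}\frac{t_k}{k},
\]
where the infimum also runs over all delay sequences in $\D$ and all solutions.
\end{defi}

We seek a mechanism that is stabilizing on a given region and maximizes $\hav$ among all strategies with a prescribed decay rate.

\section{Hybrid Lyapunov bounds for intervals of arbitrary length}\label{s:lyap}
We work with the following condition from \citet{HA22}, which is a local version of \citet[Condition~IV.1]{HTWN10}.\footnote{The function $W$ enters \eqref{e:V} and \eqref{e:U} squared, as in \citet{HTWN10} and in the hybrid Lyapunov function of \citet[Proposition~1]{HA22}. The square is missing in some displays of the latter paper.}

\begin{cond}\label{c:lyap}
Let $V:\mathbb R^n\to\mathbb R_{\ge0}$ be locally Lipschitz, $c_\X>0$, $\X:=\{x\mid V(x)<c_\X\}$ and $\E:=\{\hat x-x\mid x,\hat x\in\X\}$. For $\ell\in\{0,1\}$ there are locally Lipschitz $W(\ell,\cdot,\cdot):\E\times\E\to\mathbb R_{\ge0}$, continuous $H_\ell:\X\times\E\to\mathbb R_{\ge0}$, and constants $L_\ell,\epsilon\in\mathbb R$, $\gamma_\ell>0$, $\lambda\in[0,1)$ with the following properties on $\X$ and $\E$. The functions $V$ and $W$ have lower and upper $\mathcal K_\infty$ bounds in $\norm x$ and $\norm{(e,s)}$, respectively, and
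\begin{gather}
W(1,e,-e)\le\lambda W(0,e,s),\qquad W(0,s+e,-s-e)\le W(1,e,s),\label{e:jump}\\
\langle\nabla_eW(\ell,e,s),-f(x,e)\rangle\le L_\ell W(\ell,e,s)+H_\ell(x,e),\label{e:W}\\
\langle\nabla V(x),f(x,e)\rangle\le-\epsilon V(x)-H_\ell^2(x,e)+\gamma_\ell^2W^2(\ell,e,s).\label{e:V}
\end{gather}
Here \eqref{e:W} is required for almost all $e$ and \eqref{e:V} for almost all $x$.
\end{cond}

The next assumption is Assumption~2 of \citet{HA22} on their first parameter set.

\begin{asum}\label{a:base}
Condition~\ref{c:lyap} holds with $\epsilon>0$. There are $\tmin\ge\tmad$ and solutions of $\dot\phi_\ell=-(2L_\ell+\epsilon)\phi_\ell-\gamma_\ell(\phi_\ell^2+1)$ such that, with $c_U:=\gamma_1\phi_1(0)$,
\begin{equation}\label{e:phi}
\gamma_1\phi_1\ge\gamma_0\phi_0>0\ \text{ on }[0,\tmad],\qquad
\gamma_0\phi_0\ge\lambda^2c_U\ \text{ on }[0,\tmin].
\end{equation}
\end{asum}

From now on, $\hlow\in[\tmad,\tmin]$. We define
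\begin{equation}\label{e:U}
U(z):=V(x)+c_UW^2(1,\hat x-x,x-\hat x),\qquad Y:=V(x)+c_UW^2(\ell,e,s),
\end{equation}
and $\Z:=\{z\in\X\times\X\mid U(z)<c_\X\}$. The region of attraction in \citet{HA22} is $\mathcal R=\{x\mid(x,0)\in\Z\}$. The number $U_k:=U(z_k)$ is the value of $Y$ just after sampling, and it can be computed from the last two samples. Finally, let
\[
\kappa:=\max\bigl\{0,\ \max_{\ell}\,(\gamma_\ell^2/c_U+2L_\ell+c_U)\bigr\}.
\]

\begin{prop}\label{p:step}
Let Assumption~\ref{a:base} hold and $z_k\in\Z$. Suppose that $h_k=\tmin$, or that $h_k\geq\hlow$ and $e^{\kappa h_k}U_k<c_\X$. Then every maximal solution exists on $[t_k,t_{k+1}]$, $z_{k+1}\in\Z$, and
\begin{equation}\label{e:grow}
Y(t)\le e^{\kappa h_k}U_k\ \text{ on }[t_k,t_{k+1}],\qquad U_{k+1}\le e^{\kappa h_k}U_k .
\end{equation}
If $h_k=\tmin$, then also $U_{k+1}\le e^{-\epsilon\tmin}U_k$.
\end{prop}
\begin{proof}See Appendix~\ref{ap:step}.\end{proof}

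The last statement is known from \citet{HTWN10} and \citet{HA22}. The bound \eqref{e:grow} is crude, but it applies to arbitrarily long intervals once the state is small enough. This is all that we need, because the decrease of $U$ can be measured afterwards.

\section{Dynamic STC with optimal long-run sampling rate}\label{s:main}
We first introduce the dynamic variable that ensures stability. We then identify the limit on the average sampling interval and present a mechanism that reaches it.

\subsection{General idea}
Fix $\nu\in(0,\epsilon)$, and put $a:=(\epsilon-\nu)\tmin$ and $b:=\kappa+\nu$. The \emph{reserve}
\[
\eta_k:=\ln(U_0/U_k)-\nu t_k\qquad(\eta_k:=\infty\text{ if }U_k=0)
\]
measures how far $U_k$ lies below the envelope $e^{-\nu t_k}U_0$. An interval of length $\tmin$ adds at least $a$ to the reserve, and an interval of length $h$ removes at most $bh$. We therefore only use intervals with
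\begin{equation}\label{e:safe}
h_k=\tmin\qquad\text{or}\qquad b\hlow\le bh_k\le\eta_k .
\end{equation}

\begin{prop}\label{p:safe}
Let Assumption~\ref{a:base} hold, let $z_0\in\Z$, and suppose that \eqref{e:safe} holds for $k=0,\dots,K$. Then, for these $k$, we have $z_{k+1}\in\Z$ and
\begin{equation}\label{e:res}
\eta_{k+1}\ge\max\{0,\eta_k-bh_k\},\qquad \eta_{k+1}\ge\eta_k+a\ \text{ if }h_k=\tmin .
\end{equation}
Every maximal solution exists on $[0,t_{K+1}]$ and satisfies there
\begin{equation}\label{e:env}
Y(t)\le e^{b\tmin}e^{-\nu t}U_0 .
\end{equation}
A strategy that always satisfies \eqref{e:safe} renders the origin asymptotically stable on $\Z$.
\end{prop}
\begin{proof}See Appendix~\ref{ap:safe}.\end{proof}

The reserve is updated from measurements. If a long interval turns out to be harmless for the actual plant, then nothing is lost, however pessimistic $\kappa$ may be. The mechanism can thus try out intervals for which no decrease has been certified.

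\subsection{The best possible average sampling interval}
The statements on optimality need some regularity at the origin.

\begin{asum}\label{a:reg}
There are matrices $A,B$ with $F(x,\hat x)=Ax+B\hat x+o(\norm z)$ as $z\to0$. The $\mathcal K_\infty$ bounds in Condition~\ref{c:lyap} are quadratic for $V$ and linear for $W$.
\end{asum}

The mechanisms do not use $A$ and $B$. Under Assumption~\ref{a:reg}, there are $\alpha_2\geq\alpha_1>0$ with
\begin{equation}\label{e:quad}
\alpha_1\norm z^2\le Y,\qquad\alpha_1\norm z^2\le U(z)\le\alpha_2\norm z^2 .
\end{equation}
For the linearization, $z_{k+1}=M(h_k,\tau_k)z_k$, where
\[
M(h,\tau):=\begin{bmatrix}e^{Ah}+\int_\tau^he^{A(h-r)}B\,dr&\ \int_0^\tau e^{A(h-r)}B\,dr\\ I&0\end{bmatrix}.
\]

\begin{defi}\label{d:plan}
A \emph{plan} is a rule with constants $m\in\mathbb N$ and $\bar h<\infty$ that, given $w_0\in\mathbb R^{2n}$, selects intervals $g_0,g_1,\ldots\in[\hlow,\bar h]$ and stops after $I\in\{1,\dots,m\}$ steps. Each decision may depend on $w_0$ and on the delays of the completed steps. A \emph{run} of the plan is a sequence $w_{i+1}=M(g_i,\tau_i)w_i$, $i<I$, with $\tau_i\in\D$. Its duration is $G:=\sum_{i<I}g_i$.

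Given $\rho>0$, a number $\theta\ge\hlow$ is \emph{attainable} if there are a plan and $\mu<1$ such that all runs satisfy
\begin{equation}\label{e:plan}
G\ge\theta I,\qquad e^{\rho G}\norm{w_I}^2\le\mu\norm{w_0}^2 .
\end{equation}
We call $\rho$ \emph{feasible} if some number is attainable. In that case, $h^\star(\rho)\in[\hlow,\infty]$ denotes the supremum of the attainable numbers.
\end{defi}

Executing a plan $j$ times in succession replaces $\mu$ by $\mu^j$, so $\mu$ can be taken arbitrarily small. For given $\rho$, the value $h^\star(\rho)$ depends only on $A$, $B$, $\D$ and $\hlow$.

As a second benchmark, let $\mathcal S(\rho)$ be the set of periods $h\ge\tmin$ such that, for some $m\in\mathbb N$,
\begin{equation}\label{e:per}
\sup_{\tau_0,\dots,\tau_{m-1}\in\D}e^{\rho mh}\norm{M(h,\tau_{m-1})\cdots M(h,\tau_0)}^2<1 .
\end{equation}
Then $\hper(\rho):=\inf\{h\ge\tmin\mid h\notin\mathcal S(\rho)\}$ is the exact period at which periodic sampling of the linearization first ceases to decay faster than $\rho$.

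\begin{prop}\label{p:feas}
Let Assumptions~\ref{a:base} and~\ref{a:reg} hold. Every $\rho\in(0,\epsilon)$ is feasible and satisfies $h^\star(\rho)\ge\hper(\rho)>\tmin$. Moreover, if some strategy has decay rate $\rho'$, then every $\rho\in(0,\rho')$ is feasible.
\end{prop}
\begin{proof}See Appendix~\ref{ap:feas}.\end{proof}

Feasibility thus excludes at most one achievable decay rate, namely the largest.

\subsection{Implementation of the mechanism and main result}
Fix a desired decay rate $\rho\ge\nu$. The mechanism alternates between \emph{fall-back steps} of length $\tmin$ and \emph{trials}. A trial starts at some instant $t_{k_0}$ with a resolution $N\in\mathbb N$ and a target $\theta$, and it consists of at most $N$ intervals. It \emph{succeeds} at $t_k$, $k>k_0$, if
\begin{equation}\label{e:succ}
t_k-t_{k_0}\ge\theta(k-k_0)\qquad\text{and}\qquad U_k\le e^{-\rho(t_k-t_{k_0})-1}U_{k_0}.
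\end{equation}
Targets and intervals are taken from $\Hs_N:=\{\hlow+j/N\mid j=0,\dots,N^2\}$. A trial therefore removes at most $R_N:=bN(\hlow+N)$ from the reserve.

Let $q_N:\mathbb R^{2n}\to\mathbb R^{2n}$ clip each coordinate to $[-N,N]$ and round it to a nearest multiple of $1/N$. The \emph{situation} of a trial at $t_k$ is
\begin{equation}\label{e:sit}
\sigma=\bigl(N,\ \theta,\ k-k_0,\ t_k-t_{k_0},\ q_N(z_k/\norm{z_{k_0}})\bigr),
\end{equation}
where the last entry is $0$ if $z_{k_0}=0$. The mechanism keeps an initially empty list $\B$ of discarded pairs $(\sigma,h)$. A situation $\sigma=(N,\theta,i,T,q)$ is \emph{open} if $i<N$ and $(\sigma,h)\notin\B$ for some $h\in\Hs_N$. The resolution follows any nondecreasing sequence $N_k\in\mathbb N$ with
\begin{equation}\label{e:sched}
N_k\to\infty,\qquad N_k^{4n+12}/k\to0 .
\end{equation}

\begin{algorithm}[t]
\caption{Computation of $h_k$ at the sampling instant $t_k$.}\label{alg}
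\begin{algorithmic}[1]
\IF{a trial is running}
\STATE $\sigma^+\leftarrow$ the situation \eqref{e:sit}
\IF{\eqref{e:succ} holds}
\STATE end the trial with success
\ELSIF{$\sigma^+$ is open}
\STATE $\sigma\leftarrow\sigma^+$
\ELSE
\STATE add $(\sigma,h_{k-1})$ to $\B$ and end the trial with failure
\ENDIF
\ENDIF
\IF{no trial is running and $\eta_k\ge R_{N_k}$}
\STATE $N\leftarrow N_k$
\IF{$(N,\theta,0,0,q_N(z_k/\norm{z_k}))$ is open for some $\theta\in\Hs_N$}
\STATE start a trial with $k_0\leftarrow k$ and the largest such $\theta$, and let $\sigma$ be its situation
\ENDIF
\ENDIF
\IF{a trial is running}
\STATE $h_k\leftarrow$ any $h\in\Hs_N$ with $(\sigma,h)\notin\B$, for instance the largest\label{l:pick}
\ELSE
\STATE $h_k\leftarrow\tmin$
\ENDIF
\end{algorithmic}
\end{algorithm}

The procedure is given in Algorithm~\ref{alg}. Besides the design parameters, it uses only $U$, $\kappa$, $\tmin$ and the samples. Every failure discards a new pair, so failures are rare. The main step of the proof is that, at a sufficiently fine resolution, a pair that follows a good plan is never discarded. This remains true despite quantization, nonlinear terms and adversarial delays.

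\begin{theo}\label{t:main}
Let Assumption~\ref{a:base} hold, and choose $\hlow\in[\tmad,\tmin]$, $\nu\in(0,\epsilon)$, $\rho\ge\nu$ and $(N_k)$ as in \eqref{e:sched}.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} ensures $h_k\ge\hlow$, renders the origin asymptotically stable on $\Z$, and guarantees \eqref{e:env} for all $t\ge0$.
\end{enumerate}
Suppose in addition that Assumption~\ref{a:reg} holds and that $\rho$ is feasible.
\begin{enumerate}
\item[(ii)] Under Algorithm~\ref{alg}, there is $C>0$ such that \eqref{e:rate} holds for all $z_0\in\Z$, and
\[
\lim_{k\to\infty}\ \inf_{z_0\in\Z}\frac{t_k}{k}=h^\star(\rho),
\]
where the infimum also runs over all delay sequences in $\D$ and all solutions.
\item[(iii)] Every strategy with decay rate $\rho$ satisfies $\hav\le h^\star(\rho)$.
\end{enumerate}
\end{theo}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

For $\hlow=\tmin$, part~(i) gives the region of attraction and the minimum interval of \citet[Theorem~1]{HA22}. Parts~(ii) and~(iii) add a guarantee on the average interval that cannot be improved. By Proposition~\ref{p:feas}, it is strictly larger than $\tmin$ whenever $\rho<\epsilon$. The desired rate $\rho$ may also exceed the certified rate $\epsilon$.

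\begin{rema}
Algorithm~\ref{alg} does not depend on $\D$, so it is optimal for the set of delays that the network actually has. If the delay is constant and solutions are unique, then the event times of an event-triggered rule can be computed in advance. In that case, part~(iii) also covers event-triggered rules with inter-event times in $[\hlow,\infty)$.
\end{rema}

\begin{rema}\label{r:diff}
Differentiability cannot simply be dropped. Appendix~\ref{ap:diff} gives a family of scalar plants that share $U$, $\kappa$ and $\tmin$ and satisfy all other parts of Assumptions~\ref{a:base} and~\ref{a:reg}. Each member admits a strategy with $\hav=\infty$ and every decay rate. However, any deterministic mechanism that uses only the samples and ensures \eqref{e:env} for the whole family has a finite average interval along some solution of some member.
\end{rema}

\begin{rema}
The list $\B$ can be exponentially large in $n$, and convergence in part~(ii) can be very slow. We do not claim that Algorithm~\ref{alg} is efficient. A model or a learned heuristic may guide the choice in line~\ref{l:pick} without affecting the theorem. One may also run any mechanism that keeps $z_k$ in $\Z$ for a fixed number of samples and start Algorithm~\ref{alg} afterwards.
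\end{rema}

\subsection{A variant with two dynamic variables}
A much simpler rule suffices to reach the exact limit of periodic sampling. Let
\begin{equation}\label{e:simple}
h_k=\max\bigl\{\tmin,\ \min\{k,v_k\}\bigr\},\qquad v_k:=\frac{\eta_k}{b+\sqrt k}.
\end{equation}
Its dynamic variables are the counter $k$ and the envelope $e^{-\nu t_k}U_0$. The intervals grow as long as the plant decays faster than the envelope. The decreasing gain makes them vary slowly, so that the loop behaves like a periodically sampled one.

\begin{theo}\label{t:simple}
Let Assumption~\ref{a:base} hold and $\nu\in(0,\epsilon)$. The rule \eqref{e:simple} ensures $h_k\ge\tmin$, renders the origin asymptotically stable on $\Z$, and guarantees \eqref{e:env} for all $t\geq0$. If Assumption~\ref{a:reg} holds as well, then
\[
\liminf_{k\to\infty}\ \inf_{z_0\in\Z}h_k\ \ge\ \hper(\nu)>\tmin ,
\]
where the infimum also runs over all delay sequences in $\D$ and all solutions.
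\end{theo}
\begin{proof}See Appendix~\ref{ap:simple}.\end{proof}

This bound applies to every sufficiently late interval, not just to the average.

\section{Example}\label{s:ex}
We evaluate the guarantees for the system studied by \citet{TD18} and \citet{HA22},
\[
\dot x=-x\sin^2(x^2)+\hat u\cos(x^2),\qquad g_c(x)=-x\cos(x^2),
\]
with $\tmad=0.0004$\,s and $\D=[0,\tmad]$. We take the first parameter set reported in \citet{HA22}, for which $V(x)=0.505x^2$, $W(\ell,e,s)=\max\{0.2^\ell|e|,|e+s|\}$, $0<\epsilon\le0.01$ and $\tmin=0.0123$\,s, and we set $\hlow=\tmin$. In the simulation reported there, the intervals settle at about $0.095$\,s. Assumption~\ref{a:reg} holds with $A=0$ and $B=-1$, so the runs $w_i=(x_i,x_{i-1})$ of the linearization satisfy
\[
x_{i+1}=(1-g_i)x_i+\tau_i(x_i-x_{i-1}).
\]

Consider first a constant period $h\in[\tmin,1.98]$, and put $p:=1-0.005h\geq0.99$. Then $|1-h|+\tmad(1+1/p)\le p$, so each step multiplies the norm $\max\{|x_i|,p|x_{i-1}|\}$ by at most $p$. Since $p^2\le e^{-0.01h}<e^{-\nu h}$, we obtain $h\in\mathcal S(\nu)$. For $h=2$ and zero delays, $x_{i+1}=-x_i$. Therefore
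\[
1.98\le\hper(\nu)\le2 .
\]
The rule \eqref{e:simple} thus eventually uses intervals that are more than $20$ times as long as $0.095$\,s.

Next, we bound $h^\star(\rho)$ for $0<\rho\le7$. For $g_i=1$, each step multiplies the norm $\max\{|x_i|,|x_{i-1}|/49\}$ by at most $1/49$, because $50\tmad<1/49$. Given $\theta\ge1$, take $m-1$ such steps followed by one interval of length $\theta m-m+1$. The last interval enlarges the norm by a factor $O(m)$. Hence \eqref{e:plan} holds for large $m$ if $\rho\theta<2\ln49$.

Conversely, for any $g_i$, one of the delays $0$ and $\tmad$ yields $|x_{i+1}|\ge\frac12\tmad|x_i-x_{i-1}|$. Then $|x_{i-1}|\le|x_i|+5000|x_{i+1}|$, so that
\[
|x_{i-1}|+71|x_i|\le72\,(|x_i|+71|x_{i+1}|).
\]
Every plan therefore has a run with $w_0\neq0$ and $\norm{w_I}\ge c\,72^{-I}\norm{w_0}$, where $c>0$ is an absolute constant. Taking $\mu\le c^2$ in \eqref{e:plan} gives $\rho\theta\le2\ln72$. Altogether,
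\[
7.78/\rho\le h^\star(\rho)\le8.56/\rho .
\]

Without a network, the closed loop is $\dot x=-x$, which corresponds to $\rho=2$. Algorithm~\ref{alg} retains this decay rate with a worst-case long-run average interval between $3.89$\,s and $4.28$\,s. This is more than $40$ times the interval reported in \citet{HA22}, and about twice the limit of periodic sampling. These figures are asymptotic, and they imply no gain on the $10$\,s horizon simulated in that paper.

\section{Conclusion}\label{s:conc}
We have determined the largest worst-case average sampling interval that STC can guarantee at a feasible decay rate for disturbance-free nonlinear NCS with small delays. It is attained by a dynamic mechanism that needs only one hybrid Lyapunov estimate, provided that the closed loop is differentiable at the origin and the Lyapunov function has quadratic bounds. A rule with two dynamic variables already reaches the limit of periodic sampling. It remains open how fast the optimum can be approached, and how the results change under disturbances or under delays that exceed the sampling intervals.

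\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{p:step}}\label{ap:step}
As long as $x$ stays in $\X$, we have $e,s\in\E$. The sets $\X$ and $\E$ are open, and all terms in \eqref{e:W} and \eqref{e:V} other than the gradients are continuous. Both inequalities thus extend to Clarke's generalized gradients and hold along solutions for almost all times (cf.\ \citealp{TP00}). For any differentiable weight $\psi(t)\ge0$, the inequality $2\psi WH_\ell\le\psi^2W^2+H_\ell^2$ gives
\begin{equation}\label{e:der}
\frac{d}{dt}\bigl(V+\psi W^2\bigr)\le-\epsilon V+\bigl(\dot\psi+2L_\ell\psi+\psi^2+\gamma_\ell^2\bigr)W^2 .
\end{equation}
For $\psi=c_U$, this yields $\dot Y\le\kappa Y$. By \eqref{e:jump}, $Y$ does not increase at arrivals or sampling instants. Hence \eqref{e:grow} holds as long as $x$ stays in $\X$.

If $h_k=\tmin$, consider also $Z:=V+\gamma_\ell\phi_\ell(t-t_k)W^2$, which starts at $U_k$. By \eqref{e:der}, $\dot Z\le-\epsilon Z$. By \eqref{e:jump} and \eqref{e:phi}, $Z$ does not increase at the arrival, and just before $t_{k+1}$ it satisfies $Z\ge V+\lambda^2c_UW^2(0,e,s)\ge U_{k+1}$.

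In the first case of the proposition, $V\le Z\le U_k<c_\X$. In the second, $V\le Y\le e^{\kappa h_k}U_k<c_\X$. In both cases, $x$ remains in a compact subset of $\X$. The solution therefore exists up to $t_{k+1}$, the estimates hold on the whole interval, and $z_{k+1}\in\Z$. \qed

\subsection{Proof of Proposition~\ref{p:safe}}\label{ap:safe}
If $U_k=0$, then Proposition~\ref{p:step} shows that the state remains at zero, and all claims are trivial from then on. Otherwise we argue by induction, starting from $\eta_0=0$. Suppose that $z_k\in\Z$ and $\eta_k\ge0$. By the definition of $\eta_k$,
\begin{equation}\label{e:id}
e^{\kappa h_k}U_k=e^{bh_k-\eta_k}e^{-\nu t_{k+1}}U_0 .
\end{equation}
If $bh_k\le\eta_k$, then the right-hand side is less than $c_\X$. Hence Proposition~\ref{p:step} applies in both cases of \eqref{e:safe}, and it gives $z_{k+1}\in\Z$ and \eqref{e:res}. In both cases, $bh_k-\eta_k\le b\tmin$, so \eqref{e:grow} and \eqref{e:id} imply \eqref{e:env}. Asymptotic stability follows from \eqref{e:env}, from $t_k\ge k\hlow$, and from the $\mathcal K_\infty$ bounds on $V$ and $W$. \qed

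\subsection{Two lemmas on the linearization}
In this subsection, Assumptions~\ref{a:base} and~\ref{a:reg} are in force.

\begin{lemm}\label{l:lin}
For all $m\in\mathbb N$, $\bar h\ge\hlow$ and $\delta>0$, there is $r>0$ with the following property. Let $i\le m$ and $\norm{z_k}\le r$, and let $h_{k+j},g_j\in[\hlow,\bar h]$ satisfy $|h_{k+j}-g_j|\le r$ for $j<i$. Then every maximal solution exists up to $t_{k+i}$, and
\[
\norm{z_{k+i}-M(g_{i-1},\tau_{k+i-1})\cdots M(g_0,\tau_k)z_k}\le\delta\norm{z_k}.
\]
\end{lemm}
\begin{proof}
Near the origin, $\norm{F(z)}$ is bounded by a multiple of $\norm z$. For small $z_k$, Gronwall's inequality thus gives $\norm{z(t)}\le C'\norm{z_k}$ on $[t_k,t_{k+1}]$, where $C'$ depends only on $F$ and $\bar h$. Variation of constants gives $z_{k+1}=M(h_k,\tau_k)z_k+o(\norm{z_k})$, uniformly in $h_k\le\bar h$, in $\tau_k$ and in the solution. Since $M$ is uniformly continuous on $[\hlow,\bar h]\times[0,\tmad]$, the claim follows for $m=1$. Since $M$ is bounded on this set, the general case follows by induction.
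\end{proof}

\begin{lemm}\label{l:trunc}
Let a strategy have decay rate $\rho$ with constant $C$. Let $T_0>0$ and $m\in\mathbb N$ be such that $t_m\ge T_0$ for all solutions that start sufficiently close to the origin. Then there is a plan with at most $m$ steps whose runs satisfy $G\ge T_0$ and $e^{\rho G}\norm{w_I}^2\le4C\norm{w_0}^2$.
\end{lemm}
\begin{proof}
Let $\norm{w_0}=1$. The plan simulates \eqref{e:plant} under the given strategy from $z_0=rw_0$, with the delays of the run. If solutions are not unique, it fixes one on each interval. It selects $g_i=h_i$ as long as $t_i+h_i<T_0$. At the first index with $t_i+h_i\ge T_0$, it selects $g_i=\max\{T_0-t_i,\hlow\}\le h_i$ and stops after this step. For small $r$, we obtain $I\le m$ and $T_0\le G\le T_0+\hlow$.

Only the last interval is shortened, and its sample has arrived by time $G$ because $\hlow\ge\tmad$. Hence \eqref{e:rate} gives $\norm{(x(G),x_{I-1})}\le r\sqrt Ce^{-\rho G/2}$. By Lemma~\ref{l:lin}, for sufficiently small $r$ and uniformly over all runs,
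\[
\norm{w_I-(x(G),x_{I-1})/r}\le\sqrt Ce^{-\rho(T_0+\hlow)/2}.
\]
Thus $\norm{w_I}\le2\sqrt Ce^{-\rho G/2}$. For other $w_0\neq0$, the plan makes the decisions for $w_0/\norm{w_0}$. For $w_0=0$, it makes those for a fixed unit vector.
\end{proof}

We also record two consequences of \eqref{e:quad}. First, put $\mu_\rho:=\alpha_1e^{-\rho-1}/(4\alpha_2)<1$. For $z,z'\in\Z$,
\begin{equation}\label{e:margin}
\norm{z'}\le2\sqrt{\mu_\rho}\,e^{-\rho G/2}\norm z\ \text{ and }\ T\le G+1\quad\Longrightarrow\quad U(z')\le e^{-\rho T-1}U(z).
\end{equation}
Second, if \eqref{e:safe} always holds and $z_0\in\Z$, then $\eta_k\ge0$ gives
\begin{equation}\label{e:small}
\norm{z_k}^2\le(c_\X/\alpha_1)\,e^{-\nu\hlow k}.
\end{equation}

\subsection{Proof of Proposition~\ref{p:feas}}\label{ap:feas}
For periodic sampling with period $\tmin$, Proposition~\ref{p:step} and \eqref{e:quad} give $\norm{z_m}^2\le(\alpha_2/\alpha_1)e^{-\epsilon m\tmin}\norm{z_0}^2$. Letting $z_0\to0$ along rays and using Lemma~\ref{l:lin}, we obtain
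\[
\norm{M(\tmin,\tau_{m-1})\cdots M(\tmin,\tau_0)}^2\le(\alpha_2/\alpha_1)e^{-\epsilon m\tmin}.
\]
Hence $\tmin\in\mathcal S(\rho)$ for $\rho<\epsilon$. For fixed $m$, the left-hand side of \eqref{e:per} is continuous in $h$. The set $\mathcal S(\rho)$ is therefore open in $[\tmin,\infty)$, and $\hper(\rho)>\tmin$. Each $h\in\mathcal S(\rho)$ is attainable by a plan with constant intervals, so $h^\star(\rho)\ge\hper(\rho)$.

If a strategy has decay rate $\rho'>\rho$, apply Lemma~\ref{l:trunc} to this rate with $m=\lceil T_0/\hlow\rceil$. The resulting plan satisfies \eqref{e:plan} with $\theta=\hlow$ and $\mu=4Ce^{-(\rho'-\rho)T_0}$, which is less than $1$ for large $T_0$. \qed

\subsection{Proof of Theorem~\ref{t:main}}\label{ap:main}
\emph{Part (i).} A trial with resolution $N$ has at most $N$ intervals, because situations with $i=N$ are not open. Each of them has length at most $\hlow+N$, and the trial starts with $\eta_{k_0}\ge R_N$. Suppose that \eqref{e:safe} has held before index $k$. If $h_k$ belongs to such a trial, then \eqref{e:res} gives
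\[
\eta_k\ge R_N-(N-1)b(\hlow+N)=b(\hlow+N)\ge bh_k .
\]
Otherwise $h_k=\tmin$. By induction, \eqref{e:safe} always holds, and Proposition~\ref{p:safe} applies.

\medskip\noindent\emph{Part (iii).} Consider a strategy with decay rate $\rho$ and constant $C$. Since $h^\star(\rho)\ge\hlow$, it suffices to show that $\theta$ is attainable whenever $\hlow\le\theta<\theta'<\hav$. By feasibility, there is a plan that satisfies \eqref{e:plan} with $\mu\le1/(8C)$. Let $m_1$ bound its number of steps.

By the definition of $\hav$, there is $m$ with $\theta'm\ge\theta(m+m_1)$ such that $t_m\ge\theta'm$ for all solutions that start sufficiently close to the origin. Execute the plan from Lemma~\ref{l:trunc} for $T_0=\theta'm$, and then the plan just chosen. The combined plan has at most $m+m_1$ steps and duration at least $\theta(m+m_1)$. It satisfies the second inequality in \eqref{e:plan} with $\mu=1/2$. Hence $\theta$ is attainable.

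\medskip\noindent\emph{Part (ii).} Let $\theta^\circ$ be attainable. Fix a plan with constants $m$ and $\bar h$ that satisfies \eqref{e:plan} for $\theta^\circ$ and $\mu=\mu_\rho$. Note that $\hlow\le\theta^\circ\le\bar h$. We proceed in four steps.

\smallskip\noindent\emph{Step 1: Protected pairs.}
Let $\Lambda\ge1$ bound $\norm{M}$ on $[\hlow,\bar h]\times[0,\tmad]$. Runs with $\norm{w_0}\le1$ then satisfy $\norm{w_i}\le\Lambda^m$. Put $\Delta_i:=\delta(4\Lambda)^i$, where $\delta>0$ is so small that
\[
\Delta_m\le\sqrt{\mu_\rho}\,e^{-\rho m\bar h/2}\le1 .
\]
Choose $N^\circ$ such that every $N\ge N^\circ$ has the following properties:
\begin{itemize}
\item[(a)] $N\ge\max\{m,\bar h,\Lambda^m+2\}$ and $\sqrt{2n}/N\le\delta$.
\item[(b)] If $h_k$ belongs to a trial with resolution $N$, and $0\le h_k-g\le1/N$ for some $g\in[\hlow,\bar h]$, then $\norm{z_{k+1}-M(g,\tau_k)z_k}\le\delta\norm{z_k}/(\Lambda^m+2)$.
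\end{itemize}
Property~(b) can be ensured by Lemma~\ref{l:lin} and \eqref{e:small}, because the first index $k$ with $N_k\ge N$ tends to infinity with $N$. The number $N^\circ$ does not depend on the solution, and it may be increased at will.

For $N\ge N^\circ$, let $\theta_N$ be the largest element of $\Hs_N$ that does not exceed $\theta^\circ$. Then $\theta_N\ge\theta^\circ-1/N$. We call a pair $(\sigma,h)$ with $\sigma=(N,\theta_N,i,T,q)$ \emph{protected} if there is a partial run $w_0,\dots,w_i$ of the plan that has not yet stopped, such that
\begin{equation}\label{e:prot}
\norm{w_0}\le1,\qquad\norm{q-w_i}\le\Delta_i,\qquad0\le T-\sum_{j<i}g_j\le\frac iN,
\end{equation}
and $h$ is the smallest element of $\Hs_N$ with $h\ge g_i$. The partial run need not match the history by which a trial has reached $\sigma$.

\smallskip\noindent\emph{Step 2: No protected pair is ever discarded.}
Suppose otherwise, and let $(\sigma,h)$ be the first protected pair that is added to $\B$, say at $t_{k+1}$. Then the running trial was in situation $\sigma$ at $t_k$, and $h_k=h$. Put $y:=z_k/\norm{z_{k_0}}$ and $y^+:=z_{k+1}/\norm{z_{k_0}}$, with $y=y^+=0$ if $z_{k_0}=0$.

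By \eqref{e:prot}, $\norm q\le\Lambda^m+1<N$. No coordinate of $y$ was therefore clipped, and $\norm{y-q}\le\delta$. It follows that $\norm{y-w_i}\le2\Delta_i$ and $\norm y\le\Lambda^m+2$. Extend the partial run by the delay that actually occurred, that is, put $w_{i+1}:=M(g_i,\tau_k)w_i$. Property~(b) gives
\begin{equation}\label{e:shadow}
\norm{y^+-w_{i+1}}\le2\Lambda\Delta_i+\delta\le3\Lambda\Delta_i .
\end{equation}
Moreover, $T^+:=T+h$ exceeds $\sum_{j\le i}g_j$ by an amount in $[0,(i+1)/N]$.

Assume first that the plan stops at $w_{i+1}$, with duration $G\le m\bar h$. Then $T^+\ge G\ge\theta_N(i+1)$ and $T^+\le G+1$. By \eqref{e:plan} and \eqref{e:shadow},
\[
\norm{y^+}\le\sqrt{\mu_\rho}\,e^{-\rho G/2}+\Delta_m\le2\sqrt{\mu_\rho}\,e^{-\rho G/2}.
\]
By \eqref{e:margin}, the test \eqref{e:succ} is passed at $t_{k+1}$, and nothing is added to $\B$.

Assume next that the plan does not stop. Then $i+1<m\le N$. By \eqref{e:shadow}, $\norm{y^+}\le\Lambda^m+1$, so $y^+$ is not clipped and
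\[
\norm{q_N(y^+)-w_{i+1}}\le3\Lambda\Delta_i+\delta\le\Delta_{i+1}.
\]
The new situation $\sigma^+$ thus belongs to a protected pair. This pair is not in $\B$, because $(\sigma,h)$ was to be the first. Hence $\sigma^+$ is open, and again nothing is added to $\B$. Both cases contradict the choice of $(\sigma,h)$.

For $\norm y\le1$, the situation $(N,\theta_N,0,0,q_N(y))$ belongs to a protected pair, as is seen by taking $w_0=y$. It is therefore always open. Let $k^\circ$ be the first index with $N_{k^\circ}\ge N^\circ$. We conclude that every trial that starts at an index $k\ge k^\circ$ has a target of at least $\theta^\circ-1/N^\circ$. Furthermore, a fall-back step occurs at an index $k\ge k^\circ$ only if $\eta_k<R_{N_k}$.

\smallskip\noindent\emph{Step 3: Almost all intervals belong to successful trials.}
Fix $k$. Call a trial \emph{regular} if it started at an index of at least $k^\circ$ and has succeeded by $t_k$. Call an interval $h_j$, $j\le k$, \emph{irregular} if it does not belong to a regular trial. In particular, $h_k$ is irregular. We show that the number and the total length of the irregular intervals are both at most
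\begin{equation}\label{e:Ek}
E_k:=C_1N_k^{4n+11},
\end{equation}
where $C_1$ depends neither on $k$ nor on the solution. All constants in the following $O$-terms are uniform in this sense.

Trials and fall-back steps that start before index $k^\circ$ contribute $O(1)$. A trial that contains $h_k$ contributes $O(N_k^2)$.

For the failed trials, we count pairs $(\sigma,h)$ with resolution $N$. There are $N^2+1$ values each for $\theta$ and $h$, $N$ values for $i$, at most $N^3$ values of $T$ for given $i$, and $(2N^2+1)^{2n}$ values for $q$. Hence there are $O(N_k^{4n+9})$ pairs with resolution at most $N_k$. Each failure adds a new pair to $\B$, and each trial has $O(N_k)$ intervals of total length $O(N_k^2)$. The failed trials thus contribute $O(N_k^{4n+11})$.

It remains to count the fall-back steps with indices in $[k^\circ,k]$. If there are any, let $j$ be the last such index. By Step~2, $\eta_j<R_{N_k}$, so in particular the state has not reached zero. All earlier trials have ended by $t_j$. Successful trials do not decrease the reserve, by \eqref{e:succ} and $\rho\ge\nu$. By \eqref{e:res}, failed trials decrease it by $O(N_k^{4n+11})$ in total, and each fall-back step increases it by at least $a$. If $P$ fall-back steps precede index $j$, then
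\[
aP-O(N_k^{4n+11})\le\eta_j<R_{N_k}=O(N_k^2).
\]
Hence $P=O(N_k^{4n+11})$. Each fall-back step has length $\tmin$, and the bound \eqref{e:Ek} follows.

\smallskip\noindent\emph{Step 4: Decay rate and average interval.}
At least $k-E_k$ intervals belong to regular trials, so there are at least $(k-E_k)/N_k$ such trials. By \eqref{e:succ}, each of them multiplies $e^{\rho t_j}U_j$ by at most $e^{-1}$. By \eqref{e:grow}, an irregular interval $h_j$ multiplies it by at most $e^{(\kappa+\rho)h_j}$. For $t\in[t_k,t_{k+1}]$, we obtain
\[
e^{\rho t}Y(t)\le e^{(\kappa+\rho)h_k}e^{\rho t_k}U_k\le U_0\exp\bigl((\kappa+\rho+1)E_k-k/N_k\bigr).
\]
By \eqref{e:sched}, the exponent is bounded above in $k$. Together with \eqref{e:quad}, this proves \eqref{e:rate} for all $z_0\in\Z$.

Take $N^\circ>1/\theta^\circ$. By \eqref{e:succ} and Step~2,
\[
t_k\ge(\theta^\circ-1/N^\circ)(k-E_k),
\]
and $E_k/k\to0$. Since $N^\circ$ can be arbitrarily large and $\theta^\circ$ is an arbitrary attainable number, we get $\liminf_k\inf_{z_0\in\Z}t_k/k\ge h^\star(\rho)$.

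Finally, Algorithm~\ref{alg} is itself a strategy with decay rate $\rho$, and $\Z$ is a neighborhood of the origin. Part~(iii) therefore gives $\limsup_k\inf_{z_0\in\Z}t_k/k\le\hav\le h^\star(\rho)$. \qed

\subsection{Proof of Theorem~\ref{t:simple}}\label{ap:simple}
If $h_k>\tmin$, then $bh_k\le bv_k\le\eta_k$. Hence \eqref{e:safe} holds, and Proposition~\ref{p:safe} gives the first claims. The inequality $\hper(\nu)>\tmin$ is part of Proposition~\ref{p:feas}. Fix $\tmin<\theta<\theta'<\hper(\nu)$. Below, ``large $k$'' refers to a threshold that does not depend on the solution.

The compact interval $[\tmin,\theta']$ lies in $\mathcal S(\nu)$. Cover it by finitely many neighborhoods, on each of which the left-hand side of \eqref{e:per} for $\rho=\nu$ and one fixed length is at most a constant less than $1$. Let $m$ be a sufficiently large common multiple of these lengths. Then, for this $m$, the left-hand side of \eqref{e:per} is at most $\mu_\nu$ for all $h\in[\tmin,\theta']$.

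We apply Lemma~\ref{l:lin} with $g_j=h_k$, together with \eqref{e:small} and \eqref{e:margin} for $G=mh_k$. This gives $\delta\in(0,1/m]$ such that, for large $k$,
\begin{equation}\label{e:gain}
h_k\le\theta'\ \text{ and }\ |h_{k+j}-h_k|\le\delta\ \text{ for all }j<m\quad\Longrightarrow\quad\eta_{k+m}\ge\eta_k+1 .
\end{equation}

Next, we show that $v_k$ can only decrease slowly. Put $d_k:=b+\sqrt k$. If $h_k=\tmin$, then $\eta_{k+1}\ge\eta_k$. Otherwise, $\eta_{k+1}\ge\eta_k-bv_k$. In both cases, $\eta_{k+1}\ge\sqrt k\,v_k$, and thus $v_{k+1}\ge(1-(b+1)/\sqrt k)\,v_k$. With $\varepsilon_k:=m(b+1)/\sqrt k$, we obtain for large $k$
\begin{equation}\label{e:slow}
v_{k+j}\ge(1-\varepsilon_k)\,v_{k+i}\qquad\text{for }0\le i\le j\le m .
\end{equation}
This also holds if the state reaches zero, since $v_k$ is then infinite from that time on.

We claim that, for large $k$,
\begin{equation}\label{e:climb}
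v_k\le\theta'\quad\Longrightarrow\quad v_{k+m}\ge v_k+\frac1{2d_{k+m}} .
\end{equation}
If $v_{k+j}>v_k+\delta$ for some $j<m$, then \eqref{e:slow} gives $v_{k+m}\ge v_k+\delta/2$ for large $k$, which suffices. Otherwise, \eqref{e:slow} gives $|v_{k+j}-v_k|\le\delta$ for all $j<m$ and large $k$. Then $h_{k+j}=\max\{\tmin,v_{k+j}\}$, so \eqref{e:gain} applies and
\[
v_{k+m}\ge\frac{d_kv_k+1}{d_{k+m}}\ge v_k+\frac{1-\theta'(d_{k+m}-d_k)}{d_{k+m}} .
\]
Since $d_{k+m}-d_k\to0$, the claim follows.

Choose $k_1\geq\theta'$ such that \eqref{e:slow} and \eqref{e:climb} hold for $k\ge k_1$, $\varepsilon_{k_1}<1$, and $(1-\varepsilon_{k_1})^2\theta'\ge\theta$. We have $v_{k_1}\ge0$ and $\sum_i1/d_{k_1+im}=\infty$. By \eqref{e:climb}, there is thus $k_2$, independent of the solution, such that $v_k>\theta'$ for some $k\le k_2$ in $k_1+m\mathbb N_0$. From that index on, \eqref{e:slow} and \eqref{e:climb} show by induction that $v_k\ge(1-\varepsilon_{k_1})\theta'$ along this progression. By \eqref{e:slow}, $v_k\ge\theta$ at all indices in between. Hence $h_k\ge\theta$ for all $k\ge k_2$, and $\theta<\hper(\nu)$ was arbitrary. \qed

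\subsection{Proof of the claims in Remark~\ref{r:diff}}\label{ap:diff}
Let $F(x,\hat x)=-\vartheta(\hat x)\hat x$ with $F(x,0)=0$, where $\vartheta:\mathbb R\setminus\{0\}\to[1,2]$ is any continuous function. For $V=2x^2$,
\[
\langle\nabla V,F\rangle=2\vartheta\,(e^2-x^2-\hat x^2)\le-V-F^2+4e^2 .
\]
Condition~\ref{c:lyap} thus holds with $\epsilon=1$, $\lambda=1/2$, $W=\max\{\lambda^\ell|e|,|e+s|\}$, $H_\ell=|F|$, $L_\ell=0$ and $\gamma_\ell=2/\lambda^\ell$. Choose $\gamma_1\phi_1(0)=2$ and $\gamma_0\phi_0(0)=1$. By continuity, \eqref{e:phi} holds for sufficiently small $\tmad\le\tmin\le1/2$. Let $\D=\{0\}$.

A strategy that knows $\vartheta$ can choose $h_0=1/\vartheta(x_0)\in[1/2,1]$, or $h_0=1$ if $x_0=0$. Then $z$ vanishes after $t_1$, and the choice $h_k=\hlow+k$ for $k\geq1$ gives every decay rate and $\hav=\infty$.

Now take a mechanism that uses only the samples and ensures \eqref{e:env} for all $\vartheta$. Fix $z_0\in\Z$ with $x_0\neq0$. We have $x_{k+1}=(1-\vartheta(x_k)h_k)x_k$, and $\max\{|1-h|,|1-2h|\}\ge1/3$ for every $h$. Once $h_k$ is chosen, we can therefore assign $\vartheta(x_k)\in[1,2]$ such that $|x_{k+1}|\ge|x_k|/4$ and $x_{k+1}\notin\{x_0,\dots,x_k\}$.

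Each finite part of this construction is a solution for some member of the family. Hence \eqref{e:env} gives
\[
2\cdot16^{-k}x_0^2\le2x_k^2\le e^{b\tmin}e^{-\nu t_k}U_0 .
\]
In particular, $x_k\to0$, so the assigned values extend to a continuous function $\vartheta:\mathbb R\setminus\{0\}\to[1,2]$. For this member, $\limsup_k t_k/k\le(\ln16)/\nu$. \qed

\end{document}
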